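# Zeroth-Order Feedback Coordinates $N$ Agents with Logarithmic Information Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In zeroth-order distributed demand response, $N$ agents with private costs and constraints act on a grid, while an aggregator measures and broadcasts values of a global objective. Jin, Tang and Song asked what quantitative privacy such methods can provide. We give two algorithms that, at any fixed accuracy per agent, reveal only $\operatorname{polylog}N$ bits about *all agents together*. The aggregator may know the grid, lie in its broadcasts and have unlimited computing power. No keys or trusted parties are used, and inverse-polynomial meter noise suffices. With an accurate meter, one algorithm leaks $\mathcal O(\log N)$ bits, which we prove is optimal. The other attains the optimal non-private oracle complexity $d/\sqrt\epsilon$ up to one logarithm. By contrast, every protocol that only passes messages through the aggregator leaks $\Omega(N)$ bits. The algorithms allow general convex local constraints and extend to nonconvex objectives.

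## 1 Introduction

Distributed demand response (DDR) asks many electricity users to adjust their loads toward a common goal. The effect of their decisions on the grid is hard to model, and their preferences are sensitive. Jin, Tang and Song [1] addressed both difficulties with zeroth-order feedback: users perturb their loads, an aggregator reports the measured objective, and each user updates locally. They argued that the absence of uploads helps privacy, and left quantitative guarantees open.

The absence of uploads is not enough by itself. In the faster of their algorithms, RZFCD, the aggregator selects one agent and measures the objective before and after that agent moves. Suppose the global objective is $\sum_i x_i$ and the local costs are $\theta_ix_i$. An interior step of size $\eta$ then changes the reading by $-\eta(1+\theta_i)$, so the aggregator learns every $\theta_i$.

There also appears to be a general obstacle. Each agent's best decision depends on the others' private data, so $\Omega(N)$ bits about those data may have to reach the agents. All feedback comes from the aggregator. We show that the aggregator can deliver this information while learning almost none of it.

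### 1.1 Related Works

**Zeroth-order optimization.** For smooth convex problems in dimension $d$, the bounds of [1] are $\mathcal O(d/\epsilon^2)$ on general convex sets and $\mathcal O(d/\epsilon)$ on boxes. Without privacy, finite differences and acceleration give $\mathcal O(d/\sqrt\epsilon)$. Dorn et al. [2] proved a matching lower bound at moderate accuracy.

**Privacy in distributed optimization.** Differentially private coordination [3, 4] adds noise to a signal computed by a trusted party. Secure aggregation [5] uses keys and reveals the aggregated vectors. Gratton et al. [6] and Wang and Tang [7] obtain differential privacy from the randomness of zeroth-order estimators, for agents that query local objectives and communicate with neighbors. Gupta, Razaviyayn and Sharan [8] show that this randomness does not give differential privacy in general. Our setting and guarantee are different: the observer measures one joint objective, and we bound its *total* information.

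**Ideas that we use.** Secret Gaussian linear measurements reveal only the norm of a signal [9], and anonymity can replace shared keys [10]. Our sparse estimator is a form of CountSketch [11] in which each agent keeps its own hash values secret. Gaussian mixtures are known to have polylogarithmic entropy [12], and we prove the version we need. The optimization steps are standard inexact first-order steps [13, 14].

### 1.2 Our Contributions

1. We give two probing rules by which every agent learns its own partial gradient to any prescribed accuracy, while the aggregator learns polylogarithmically many bits. This holds for every smooth Lipschitz objective, and any first-order method with local updates can be run on top.
2. We obtain convex and nonconvex DDR algorithms whose leakage depends on the dimension only through logarithms. If agents also opt out at random, all but a few have small individual privacy loss, on every instance.
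3. We prove that logarithmic leakage is optimal for accurate meters. We also prove that some meter noise is necessary: with exact values, every protocol using polynomially many readings leaks $\Omega(N)$ bits.

| Protocol | Meter noise $\sigma$ | Readings | Leakage |
|---|---|---|---|
| Dense probing | any | $\tilde{\mathcal O}(N\alpha^{-5/2}+\sigma^2\alpha^{-9/2})$ | $\mathcal O(\alpha^{-1/2}\log^{5/2}\frac N\alpha)$ |
| Dense probing | $\le(\alpha/N)^3$ | $\tilde{\mathcal O}(N\alpha^{-5/2})$ | $\mathcal O(\alpha^{-1/2}\log\frac N\alpha)$ |
| Sparse probing | $\le(\alpha/N)^3$ | $\mathcal O(N\alpha^{-1/2}\log\frac N\alpha)$ | $\mathcal O(\alpha^{-1/2}\log^3\frac N\alpha)$ |
| Any protocol | $\le Q^{-3}$ | $Q=\operatorname{poly}(N)$ | $\Omega(\log N)$ |
| Any protocol | $0$ | $\operatorname{poly}(N)$ | $\Omega(N)$ |
| Any message passing | none used | none | $\Omega(N\log\frac1\alpha)$ |

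*Table 1. Normalized convex instances (Section 2.1), with error $\alpha N$ and $N$ large. The upper bounds take $\sigma$ and $1/\sigma$ at most polynomial in $N/\alpha$. The lower bounds take $\alpha\le10^{-5}$.*

**Notations.** We use $i$ for agents and $j$ for coordinates. Norms are Euclidean, $\mathcal P_S$ is the projection onto $S$, and $n_V$ is the density of $\mathcal N(0,V)$. Information is measured in nats. The letter $C$ denotes absolute constants.

## 2 Problem Formulation and Preliminaries

### 2.1 Formulation of the Problem

As in [1], the problem is
$$
\min_{x\in\mathcal X}\ F(x)=\phi(x)+\sum_{i=1}^Nf_i(x_i),\qquad \mathcal X=\prod_{i=1}^N\mathcal X_i\subset\mathbb R^d .
$$
Write $F^*$ for the optimal value. Agent $i$ alone knows its **type** $\theta_i=(f_i,\mathcal X_i)$. The cost $f_i$ is continuous. The set $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex, and contains $[-\rho,\rho]^{d_i}$.

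For every profile $\theta$ of types, $\mathcal X$ lies in a fixed convex subset of the ball $\{\|x\|\le R\}$. On that subset, $\phi$ is $\Lambda$-Lipschitz and $L$-smooth. These constants and a bound $\Delta\ge F(0)-F^*$ are public.

When the agents apply $x$, the aggregator obtains the **reading**
$$
Y=\phi(x)+\sigma w,\qquad w\sim\mathcal N(0,1),
$$
with fresh noise each time. It does not observe $x$. The algorithms know $\sigma>0$ but not $\phi$.

An instance is **normalized** if each $\mathcal X_i=[-1,1]$, each $f_i$ is convex and $1$-Lipschitz, and $\phi$ is convex, $1$-smooth and $\sqrt N$-Lipschitz. We may then take $R=\sqrt N$, $\rho=1$ and $\Delta=2N$. An error of $\alpha N$ means accuracy $\alpha$ per agent.

### 2.2 Preliminaries on Information Leakage

The aggregator's **view** $\mathcal V$ consists of its random coins, all readings and all messages. Fix $\phi$ and the aggregator's strategy, and let $P_\theta$ be the law of $\mathcal V$.

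**Definition 1.** The *leakage* is at most $b$ if there is a probability law $P_*$ such that
$$
P_\theta(E)\le e^bP_*(E)\qquad\text{for all profiles }\theta\text{ and all events }E. \tag{1}
$$

The least such $b$ is the maximal leakage of Issa, Wagner and Kamath [15]. The definition assumes no prior and allows the observer to know $\phi$. It has three immediate consequences.

- The view multiplies the probability of guessing any function of $\theta$ by at most $e^b$.
- For every prior, $I(\theta;\mathcal V)\le b$. For independent types, this gives $\sum_iI(\theta_i;\mathcal V)\le b$.
- Suppose each type encodes an independent fair bit. By Hoeffding's inequality under $P_*$, an attack recovers more than a fraction $\frac12+u$ of these bits with probability at most $e^{b-2Nu^2}$.

## 3 Algorithms

### 3.1 Private Probing

Fix a shrinkage factor $\delta\in(0,1)$, a number of slots $T\ge4$, an activation probability $p$ and a radius $r$. Put $\ell=\sqrt{2\ln(2dT)}$ and require $r\ell\le\delta\rho$. Let $\xi$ be a standard normal variable conditioned on $|\xi|\le\ell$. Since $\ell\ge2$, its variance $m_2$ lies in $[\frac12,1]$.

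> **Algorithm 1: one round of probing at $y\in(1-\delta)\mathcal X$.**
> For $t=1,\dots,T$:
> 1. For each coordinate $j$, its owner privately draws $\beta_{tj}\sim\text{Bernoulli}(p)$ and a copy $\xi_{tj}$ of $\xi$, and sets $z_{tj}=r\beta_{tj}\xi_{tj}$. All draws are independent.
> 2. The agents apply $y+z_t$, and the aggregator broadcasts the reading $Y_t$.
>
> The owner of coordinate $j$ then computes an estimate $g_j$ of $\partial_j\phi(y)$.

Every applied point is feasible, because $z_t\in\delta\mathcal X$. Given a target error $\gamma\in(0,\Lambda]$, we use one of two rules.

**Dense probing.** Take $p=1$, and choose $r$ and $T$ so that
$$
r=\min\Big\{\frac\sigma\Lambda,\frac{\gamma}{2L\sqrt d},\frac{\delta\rho}\ell\Big\},\qquad T-1\ge\frac{32\ell^2d\sigma^2}{r^2\gamma^2}.
$$
Such a $T$ exists because $\ell^2$ is logarithmic in $T$. The estimate is
$$
g_j=\frac1{(T-1)m_2r^2}\sum_{t=2}^T(Y_t-Y_1)z_{tj}.
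$$

**Sparse probing.** Take
$$
p=\frac1{8d},\qquad T=\Big\lceil80d\ln\frac{16d\Lambda^2}{\gamma^2}\Big\rceil,\qquad r=\frac{13\sqrt d\,\sigma}\gamma .
$$
Let $\bar Y$ be a median of the readings. Let $g_j$ be a median of $(Y_t-\bar Y)/z_{tj}$ over the slots with $|z_{tj}|\ge r/2$, clipped to $[-\Lambda,\Lambda]$. If there is no such slot, set $g_j=0$. This rule requires an accurate meter:
$$
\sigma\le\min\Big\{\frac{\gamma^2}{169L\ell^2d^2T},\ \frac{\gamma\delta\rho}{13\ell\sqrt d}\Big\}. \tag{2}
$$

**Lemma 1.** *Dense probing, and sparse probing under (2), satisfy $\mathbb E\|g-\nabla\phi(y)\|^2\le\gamma^2$.*

The proof is in Appendix A.

An agent reads its gradient from the correlation between the broadcast and its own probes. The aggregator has no probes to correlate with. It sees independent samples from a one-dimensional law, and we show that this law belongs to a very small family. Put
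$$
H=\ln\Big(2+\frac{\Lambda R}\sigma\Big),\qquad \Gamma=\ln\Big(dT\Big(1+\frac{\Lambda r}\sigma\Big)\Big).
$$

**Theorem 1.** *Run $K$ rounds of Algorithm 1, at points of $(1-\delta)\mathcal X$ chosen by any rule from the types and the past. Let the aggregator broadcast arbitrary values. Then (1) holds, with $P_*$ independent of the rule, for the following $b$.*

*(a) If $p=1$ and $r\le\sigma/\Lambda$, then $b=CK(H+\Gamma^{5/2})$.*

*(b) If*
$$
Lr^2\ell^2d\le\sigma/T, \tag{3}
$$
*then $b=CK(H+\Gamma^3)$ for every $p$, and $b=CK(H+\Gamma)$ for $p=1$.*

*(c) Under (3), suppose agents owning $d_S$ coordinates follow the probing rule but give their types and probes to the aggregator. The bounds in (b) hold for the remaining types after adding $CKd_S\Gamma$.*

The proof is in Section 4 and does not use convexity of $\phi$. Dense probing always falls under (a). Condition (2) implies (3) for sparse probing.

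### 3.2 Optimization with Private Probing

> **Algorithm 2: accelerated DDR.** Set $x(0)=v(0)=0$ and $\tau_k=2/(k+2)$. For $k=0,\dots,K-1$, each agent $i$ does the following.
> 1. Set $y_i(k)=(1-\tau_k)x_i(k)+\tau_kv_i(k)$.
> 2. Take part in Algorithm 1 at $y(k)$, obtaining its block $g_i(k)$.
> 3. Set $v_i(k+1)=\arg\min_{u\in(1-\delta)\mathcal X_i}\big\{\langle g_i(k),u\rangle+f_i(u)+\frac L{k+1}\|u-v_i(k)\|^2\big\}$.
> 4. Set $x_i(k+1)=(1-\tau_k)x_i(k)+\tau_kv_i(k+1)$.

No agent sends a message. The accuracy statements below assume truthful broadcasts, and assume (2) when sparse probing is used.

**Theorem 2.** *Let $\phi$ and all $f_i$ be convex, and let $F$ have a minimizer $x^*$ with $\|x^*\|\le D$. If*
$$
K\ge\sqrt{6LD^2/\epsilon},\qquad\gamma\le\frac{\epsilon}{6R},\qquad\delta\le\frac\epsilon{3\Delta},
$$
*then Algorithm 2 satisfies $\mathbb EF(x(K))-F^*\le\epsilon$.*

**Corollary 1.** *For $\epsilon\le\min\{LD^2,\Lambda R\}$, sparse probing solves the convex problem with*
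$$
\mathcal O\Big(d\sqrt{\tfrac{LD^2}\epsilon}\,\log\tfrac{2d\Lambda R}\epsilon\Big)\ \text{readings and leakage}\ \ \mathcal O\Big(\sqrt{\tfrac{LD^2}\epsilon}\Big(H+\log^3\tfrac{2d\Lambda R}\epsilon\Big)\Big).
$$

For the nonconvex case, suppose $F$ is $L_F$-smooth on $\mathcal X$. Start at $x(0)=0$, probe at $x(k)$, and update
$$
x_i(k+1)=\mathcal P_{(1-\delta)\mathcal X_i}\Big[x_i(k)-\tfrac1{L_F}\big(\nabla f_i(x_i(k))+g_i(k)\big)\Big]. \tag{4}
$$
We use the stationarity measure of [1], namely $\mathfrak g(x)=L_F\big(x-\mathcal P_{\mathcal X}[x-\nabla F(x)/L_F]\big)$.

**Theorem 3.** *If $K\ge36L_F\Delta/\epsilon$, $\gamma^2\le\epsilon/45$ and $\delta\le\sqrt\epsilon/(3L_FR)$, then (4) satisfies*
$$
\frac1K\sum_{k<K}\mathbb E\|\mathfrak g(x(k))\|^2\le\epsilon .
$$

**Corollary 2.** *For $\epsilon\le L_F\Delta$, sparse probing achieves this with $\tilde{\mathcal O}(dL_F\Delta/\epsilon)$ readings and leakage $\tilde{\mathcal O}(L_F\Delta/\epsilon)$.*

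Theorems 2 and 3 are proved in Appendix B.

### 3.3 Privacy of Individual Agents

Small total leakage need not protect an agent from an observer who knows all other types. For example, the one leaked bit could be the parity of everyone's data. Random opting out prevents this.

Let each agent secretly opt out with probability $q\in(0,1)$, independently. An agent that opts out keeps its operating point at $0$ and continues to probe. Let $P_\theta^{-i}$ be the law of the view given that agent $i$ opts out. This law does not depend on $\theta_i$. Define the *privacy loss*
$$
\lambda_i(\mathcal V)=\ln\frac{dP_\theta^{-i}}{dP_\theta}(\mathcal V).
$$

**Theorem 4.** *Let $b$ be the bound of Theorem 1. For every profile $\theta$,*
$$
\sum_i\mathrm{KL}(P_\theta^{-i}\,\|\,P_\theta)\le b/q .
$$
*For $\eta,\zeta\in(0,1]$, with probability at least $1-\zeta$,*
$$
\#\{i:|\lambda_i(\mathcal V)|>\eta\}\le\frac{4(b+\ln(1/\zeta))}{q\eta^2}.
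$$
*In Theorem 2, opting out increases the error bound by at most $q(\Delta+LD^2/2)$.*

The first inequality is a form of leave-one-out KL stability [16]. The second bounds the likelihood ratio used in differential privacy, for all but a few agents. This is weaker than differential privacy for every agent. Our algorithms must allow exceptions, as $\phi(x)=x_1$ shows.

### 3.4 Lower Bounds and Discussion

In a *general protocol*, agents have independent private coins and may exchange finitely many arbitrary messages with the aggregator. An agent's actions and output depend on its type, its coins and the messages it has received. A protocol is *$\alpha$-accurate* if its expected error is at most $\alpha N$ on every normalized instance.

**Theorem 5.** *For every $\alpha$-accurate protocol, some normalized $\phi$ forces the following leakage.*

*(a) If the aggregator is given $\phi$, no readings are taken and $N$ is even, then $b\ge\frac N4\ln\frac1{69\alpha}$.*

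*For (b) and (c), let the protocol access $\phi$ only through at most $Q$ readings, where $N\le Q\le\operatorname{poly}(N)$. Let $\alpha\le10^{-5}$ and let $N$ be large.*

*(b) If $\sigma\le Q^{-3}$, then $b\ge\frac15\ln N-1$.*

*(c) If $\sigma=0$, then $b\ge\frac N{64}-1$.*

The proof is in Appendix C. Part (a) applies a classical property of public discussion [17] and is included for comparison.

**Corollary 3.** *Fix $\alpha\le10^{-5}$ and $a\ge6$, and let $\sigma=N^{-a}$. Among $\alpha$-accurate protocols with at most $N^2$ readings, the least worst-case leakage is $\Theta(\log N)$. Dense probing attains it with $\tilde{\mathcal O}(N)$ readings.*

Indeed, here $K=\mathcal O(1)$, $r=\sigma/\sqrt N$ and $T=\tilde{\mathcal O}(N)$, so (3) holds. The upper bounds in Table 1 follow in the same way, with $\gamma=\alpha\sqrt N/6$ and $\delta=\alpha/6$.

We make three comparisons.

1. **Message passing.** Theorem 5(a) covers ADMM, dual decomposition and their noisy variants when all messages pass through the aggregator. Physical feedback reduces the leakage exponentially, even though these methods are given the model.
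2. **Non-private optimization.** For $LD^2/d^2\le\epsilon\le LD^2/32$, every randomized method needs $\Omega(d\sqrt{LD^2/\epsilon})$ exact values to minimize an $L$-smooth convex function with a minimizer of norm at most $D$ [2, Theorem 2.1]. Taking $f_i=0$ and $\mathcal X=[-D,D]^d$ shows that the reading count in Corollary 1 is optimal up to its logarithm in this range.
3. **RZFCD.** Our bounds use the ordinary smoothness constant. If a convex $\phi$ is only coordinatewise $1$-smooth, $L$ can be as large as $N$. Sparse probing then leaks $\tilde{\mathcal O}(\sqrt{N/\alpha})$, which is still sublinear, but RZFCD may use fewer readings.

## 4 Analysis of the Leakage

An *envelope* of a family of densities is a function that is pointwise at least each member. Its *mass* is its integral. Envelopes of finitely many families can be added, and translation preserves mass.

We first bound the envelope of $T$ samples from a mixture.

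**Lemma 2.** *Let $\kappa_c,\psi_c$ for $c=1,\dots,J$, and $\kappa_*$, be nonnegative functions on $\mathbb R$ with $\int\kappa_ce^{2\psi_c}\le8$ and $\int\kappa_*\le1/T$. Consider all densities $\mu\le\mu_0+\kappa_*$, where*
$$
\mu_0=\sum_{c=1}^J\kappa_c\int_{[0,1]}e^{s\psi_c}\,\nu_c(ds),\qquad\int\mu_0\le1,
$$
*and each $\nu_c$ is a nonnegative measure of mass at most $1$. The products $\mu^{\otimes T}$ have an envelope of mass $\exp(\mathcal O(J\ln^2(JT)))$.*

*Proof.* Put $M=\lceil\log_2(8JT)\rceil$ and expand $e^{s\psi_c}$ in powers of $\psi_c$. Since $s\le1$, the terms of degree at least $M$ contribute at most
$$
\kappa_{**}=2^{-M}\sum_c\kappa_ce^{2\psi_c},\qquad\text{where }\int\kappa_{**}\le1/T .
$$
The remaining terms are a nonnegative combination of at most $JM$ fixed probability densities, proportional to $\kappa_c\psi_c^m$ for $m<M$. The coefficients sum to at most $1$.

Round each coefficient up to a multiple of $1/(JMT)$, and add $\kappa_*+\kappa_{**}$. The result dominates $\mu$ and has mass at most $1+3/T$. There are at most $(JMT+1)^{JM}$ possible results. The sum of their $T$-fold products is an envelope of mass at most $e^3(JMT+1)^{JM}$. ∎

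### 4.1 Proof of Theorem 1

**Reduction to one round.** Condition on the aggregator's coins and, in (c), on all the coalition's probes. Their law does not depend on $\theta$.

Suppose the densities of the readings in round $k$, as $y$ ranges over all admissible points, have an envelope $h_k$ of mass at most $e^{b/K}$. Given the entire past, including the agents' hidden states, the operating point is fixed and the remaining probes and noise are fresh. So the conditional density of round $k$ is at most $h_k$. This remains true after averaging over the hidden states.

The joint density of all readings is therefore at most $\prod_kh_k$. Normalizing this product gives $P_*$. The broadcasts are functions of the readings and the aggregator's coins, so they add nothing. It remains to construct an envelope for one round.

**Part (a).** The law of $(\xi_{tj})_j$ is a standard Gaussian conditioned on a convex set. It therefore satisfies the Gaussian Poincaré and concentration inequalities [18]:
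$$
\operatorname{Var}G\le\mathbb E\|\nabla G\|^2,\qquad\text{and}\qquad\mathbb P(|G-\mathbb EG|\ge u)\le2e^{-u^2/2}\ \text{ for $1$-Lipschitz }G. \tag{5}
$$

Round $\mathbb E\phi(y+z_t)$ to a nearest point $\hat m$ of $\phi(0)+\sigma\mathbb Z$. There are $e^{\mathcal O(H)}$ possible values. Put $U=(\phi(y+z_t)-\hat m)/\sigma$. The variables $(Y_t-\hat m)/\sigma$ are independent, with common density
$$
\mu(u)=\mathbb E\,n_1(u-U).
$$
Since $\Lambda r\le\sigma$, we have $|U|\le A:=2\ell\sqrt d+1$. By (5), there is an integer $W=\mathcal O(\sqrt\Gamma)$, independent of $y$, such that $\mathbb P(|U|\ge W)\le1/(T(1+A))$. This event contributes to $\mu$ at most
$$
\kappa_*(u)=\frac1{T(1+A)}\sup_{|a|\le A}n_1(u-a),
$$
which has mass at most $1/T$.

Now let $U\in[c,c+1)$ for an integer $-W\le c<W$, and put $s=U-c$. Then
$$
n_1(u-U)=\begin{cases}n_1(u-c)\,e^{s(u-c)}\,e^{-s^2/2},&u\ge c,\\[2pt] n_1(u-c-1)\,e^{(1-s)(c+1-u)}\,e^{-(1-s)^2/2},&u<c.\end{cases}
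$$
Each line has the form required by Lemma 2. The function $\kappa$ is the normal density restricted to the stated half-line, and $\psi$ is $u-c$ or $c+1-u$ there. The last factor is at most $1$ and is absorbed into $\nu$. In both cases $\int\kappa e^{2\psi}\le e^2<8$.

Lemma 2 with $J=4W$ gives an envelope of mass $\exp(\mathcal O(\Gamma^{5/2}))$. Summing over $\hat m$ proves (a).

**Parts (b) and (c).** Let $S$ be the coalition's set of coordinates, which is empty in (b). By (3),
$$
|\phi(y+z_t)-\phi(y)-\langle\nabla\phi(y),z_t\rangle|\le\sigma/(2T).
$$
Round $\phi(y)$ to a grid of spacing $\sigma/(4T)$. For $j\in S$, round $\partial_j\phi(y)$ to a grid of spacing $\sigma/(4Td_Sr\ell)$. There are $\exp(\mathcal O(H+(d_S+1)\Gamma))$ possible roundings. Each one, together with the coalition's probes, determines numbers $\hat m_t$ such that
$$
\frac{Y_t-\hat m_t}\sigma=U_t+e_t+w_t,\qquad U_t=\frac r\sigma\sum_{j\notin S}\partial_j\phi(y)\,\beta_{tj}\xi_{tj},\qquad|e_t|\le\frac1T .
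$$
The error $e_t$ depends on $y$ and the probes, but not on $w_t$.

We remove this error first. For $|a|\le1/T$, the inequality $(u-a)^2\ge u^2/(1+1/T)-Ta^2$ gives
$$
n_1(u-a)\le e^{1/T}n_{1+1/T}(u).
$$
Hence the standardized readings have joint density at most $e\cdot\mathbb E\prod_tn_{1+1/T}(u_t-U_t)$.

Next we remove the truncation. A standard normal variable exceeds $\ell$ in absolute value with probability at most $e^{-\ell^2/2}=1/(2dT)$. So the conditioning event for all the $\xi_{tj}$ together has probability at least $\frac12$. Replacing them by unconditioned normals costs a factor of at most $2$.

Given the $\beta_{tj}$, each $U_t$ is now Gaussian. The joint density is thus at most $2e\,\mu^{\otimes T}$, where
$$
\mu=\mathbb E\,n_V,\qquad V=1+\frac1T+\frac{r^2}{\sigma^2}\sum_{j\notin S}\beta_{1j}\,(\partial_j\phi(y))^2\ \in\ \Big[1,\ 2+\frac{\Lambda^2r^2}{\sigma^2}\Big].
$$

If $p=1$, then $V$ is deterministic. Round it up to a multiple $V'$ of $1/T$. Since $n_V\le\sqrt{V'/V}\,n_{V'}$, we get $n_V^{\otimes T}\le\sqrt e\,n_{V'}^{\otimes T}$. There are $e^{\mathcal O(\Gamma)}$ values of $V'$, so we have an envelope of mass $e^{\mathcal O(\Gamma)}$.

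For general $p$, cover the range of $V$ by $J=\mathcal O(\Gamma)$ disjoint intervals $[a,4a/3)$. On such an interval,
$$
n_V(u)=\sqrt{a/V}\;n_a(u)\exp\Big(s\,\frac{u^2}{8a}\Big),\qquad s=4\Big(1-\frac aV\Big)\in[0,1].
$$
Take $\kappa=n_a$ and $\psi(u)=u^2/(8a)$, so that $\int\kappa e^{2\psi}=\sqrt2$. Lemma 2 gives an envelope of mass $e^{\mathcal O(\Gamma^3)}$.

In both cases, summing the translated envelopes over all roundings completes the proof. ∎

### 4.2 Proof of Theorem 4

Fix $\theta$, and let $B\in\{0,1\}^N$ record who opts out. Each value of $B$ gives a rule covered by Theorem 1. So the law of $\mathcal V$ given $B$ is at most $e^bP_*$, with the same $P_*$ for all $B$. Since the $B_i$ are independent,
$$
b\ge I(B;\mathcal V)\ge\sum_iI(B_i;\mathcal V)\ge q\sum_i\mathrm{KL}(P_\theta^{-i}\,\|\,P_\theta).
$$

With probability at least $1-\zeta$, we have $dP_\theta/dP_*\ge\zeta$ at $\mathcal V$. On this event, the posterior of $B$ is at most $e^b/\zeta$ times its prior. Its divergence from the prior is then at most $b+\ln(1/\zeta)$. Because the prior is a product, this divergence is at least the sum of the marginal divergences.

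The posterior probability that $B_i=1$ is $qe^{\lambda_i}$. The divergence of Bernoulli$(a)$ from Bernoulli$(q)$ is at least $a\ln(a/q)-a+q$. An agent with $|\lambda_i|>\eta$ therefore contributes at least
$$
q\int_0^{\lambda_i}ue^u\,du\ \ge\ q\eta^2\int_0^1se^{-s}\,ds\ \ge\ \frac{q\eta^2}4 .
$$
This proves the count. The accuracy claim is proved in Appendix B. ∎

## 5 Conclusion

Zeroth-order feedback can coordinate $N$ agents while revealing only $\mathcal O(\log N)$ bits in total at fixed accuracy per agent. This order is optimal for accurate meters, and message passing through the aggregator cannot approach it. Polylogarithmic leakage per round is also compatible with nearly optimal oracle complexity.

The results are asymptotic, and we have not tested them numerically. They require that the aggregator observe only the global objective. We have not determined whether the factor $\alpha^{-1/2}$ in the leakage is necessary, or whether another protocol can remove the exceptional agents in Theorem 4.

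## Appendix A: Proof of Lemma 1

**Dense probing.** Given $Y_1$, the vectors $(Y_t-Y_1)z_t/(m_2r^2)$ for $t\ge2$ are independent. Their common mean is
$$
\nabla\phi(y)+\frac{\mathbb E[z\,G(z)]}{m_2r^2},\qquad G(z)=\phi(y+z)-\langle\nabla\phi(y),z\rangle .
$$
Since $\|\nabla G(z)\|\le L\|z\|$, inequality (5) gives $\operatorname{Var}G\le L^2r^4m_2d$. For a unit vector $a$, Cauchy–Schwarz gives $|\mathbb E[\langle a,z\rangle G(z)]|\le m_2Lr^3\sqrt d$. So the bias is at most $Lr\sqrt d\le\gamma/2$.

Also by (5), $\mathbb E(Y_2-Y_1)^2\le2(\Lambda^2r^2+\sigma^2)\le4\sigma^2$. Using $\|z_t\|^2\le r^2\ell^2d$ and $m_2\ge\frac12$, the total variance of $g$ is at most
$$
\frac{16\ell^2d\sigma^2}{(T-1)r^2}\le\frac{\gamma^2}2 .
$$
Adding the squared bias proves the claim.

**Sparse probing.** In each slot, with probability at least $\frac45$, no coordinate is active and $|w_t|\le2$. By Hoeffding's inequality, more than half of the slots have this property, except with probability $e^{-0.18T}\le e^{-T/(80d)}$. In that case $|\bar Y-\phi(y)|\le2\sigma$.

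Fix $j$. A slot has $|z_{tj}|\ge r/2$ with probability $p'\ge1/(16d)$. Call such a slot *good* if no other coordinate is active and $|w_t|\le2$, and *bad* otherwise. It is good with conditional probability at least $\frac45$. Hence
$$
\mathbb P(\#\text{bad}\ge\#\text{good})\le\mathbb E\,2^{\#\text{bad}-\#\text{good}}\le(1-p'/5)^T\le e^{-T/(80d)} .
$$
When $|\bar Y-\phi(y)|\le2\sigma$, every good slot satisfies
$$
\Big|\frac{Y_t-\bar Y}{z_{tj}}-\partial_j\phi(y)\Big|\le\frac{8\sigma}r+\frac{Lr\ell}2\le\frac{9\sigma}r,
$$
where the last step uses (3). If good slots are in the majority, the median obeys the same bound. Clipping does not increase the error and keeps it at most $2\Lambda$. Therefore
$$
\mathbb E(g_j-\partial_j\phi(y))^2\le\frac{81\sigma^2}{r^2}+8\Lambda^2e^{-T/(80d)}\le\frac{\gamma^2}d .
$$
Summing over $j$ finishes the proof. ∎

## Appendix B: Proofs of Theorems 2 and 3

Let $e(k)$ be the error of the gradient estimate in round $k$. By Lemma 1, $\mathbb E\|e(k)\|^2\le\gamma^2$.

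**The convex case.** Fix $u\in(1-\delta)\mathcal X$. Let $F_k$ be $F$ with $\phi$ replaced by its linearization at $y(k)$. Then $F_k$ is convex and $F_k\le F$.

We have $x(k+1)-y(k)=\tau_k(v(k+1)-v(k))$ and $\tau_k/2\le1/(k+1)$. Smoothness gives
$$
F(x(k+1))\le(1-\tau_k)F(x(k))+\tau_k\Big[F_k(v(k+1))+\tfrac L{k+1}\|v(k+1)-v(k)\|^2\Big].
$$
By strong convexity of the problem in step 3, the bracket is at most
$$
F(u)+\tfrac L{k+1}\big(\|u-v(k)\|^2-\|u-v(k+1)\|^2\big)+\langle e(k),u-v(k+1)\rangle .
$$
The last term is at most $2R\|e(k)\|$. Subtract $F(u)$, multiply by $(k+1)(k+2)$, and sum over $k<K$. This yields
$$
\mathbb EF(x(K))-F(u)\le\frac{2L\|u\|^2}{K(K+1)}+2R\gamma. \tag{6}
$$
For $u=(1-\delta)x^*$, convexity gives $F(u)\le F^*+\delta\Delta$. Each of the three error terms is at most $\epsilon/3$, which proves Theorem 2.

**Opting out.** Let $x^B$ be $x^*$ with the blocks of the opted-out agents set to zero. Given $B$, inequality (6) holds with $u=(1-\delta)x^B$, since those agents effectively minimize over $\{0\}$ in step 3.

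The vector $x^B$ has mean $(1-q)x^*$ and total variance at most $qD^2$. Smoothness and convexity of $\phi$ give
$$
\mathbb EF(x^B)\le(1-q)F^*+qF(0)+qLD^2/2 .
$$
Thus $\mathbb EF(u)\le F^*+\delta\Delta+q(\Delta+LD^2/2)$, as claimed in Theorem 4.

**The nonconvex case.** Put $G(k)=L_F(x(k)-x(k+1))$. The projection inequality and smoothness give
$$
F(x(k+1))-F(x(k))\le-\frac{\|G(k)\|^2}{2L_F}+\frac{\|e(k)\|\,\|G(k)\|}{L_F}\le-\frac{\|G(k)\|^2}{4L_F}+\frac{\|e(k)\|^2}{L_F}.
$$
So the average of $\mathbb E\|G(k)\|^2$ over $k<K$ is at most $4L_F\Delta/K+4\gamma^2$.

For every $a$, we have $\|\mathcal P_{\mathcal X}[a]-\mathcal P_{(1-\delta)\mathcal X}[a]\|\le\delta R$ [1, Appendix A]. Since projections are nonexpansive,
$$
\|\mathfrak g(x(k))\|\le\|G(k)\|+\|e(k)\|+L_F\delta R .
$$
The average of $\mathbb E\|\mathfrak g(x(k))\|^2$ is therefore at most $12L_F\Delta/K+15\gamma^2+3L_F^2\delta^2R^2\le\epsilon$. ∎

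## Appendix C: Proof of Theorem 5

We use one standard fact. Suppose the types are independent, and either no readings are taken or $\phi=0$. Then the agents' pairs (type, coins) remain independent given any initial part of the view. This follows by induction, because each new message constrains only its sender's pair.

### C.1 Message Passing

Let $N=2n$, and let $a_1,\dots,a_n$ be independent and uniform on $[-1,1]$. Take
$$
\phi(x)=\tfrac14\sum_{i\le n}(x_i-x_{n+i})^2,\qquad f_i(x_i)=\tfrac14(x_i-a_i)^2,\qquad f_{n+i}=0\quad(i\le n).
$$
These instances are normalized, with $F^*=0$ and $F(x)\ge\frac18\sum_{i\le n}(x_{n+i}-a_i)^2$. So the output $\hat x$ of the last $n$ agents satisfies $\mathbb E\|\hat x-a\|^2\le16\alpha n$.

Given the view, $\hat x$ is independent of $a$. Data processing and the maximum-entropy property of the Gaussian give
$$
b\ge I(a;\mathcal V)\ge I(a;\hat x)\ge n\ln2-\frac n2\ln(32\pi e\alpha)\ge\frac N4\ln\frac1{69\alpha}.
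$$
This proves (a).

### C.2 Every Accurate Protocol Crosses a Hidden Threshold

For $s\in\{\pm1\}^N$ and $c\in[\frac14,\frac12]$, define the convex, $\frac12$-smooth function
$$
\chi_{s,c}(x)=\frac N4\Big(\frac{\langle s,x\rangle}N-c\Big)_+^2 .
$$
Draw $s$ and $c$ uniformly and independently, and give agent $i$ the cost $-s_ix_i/8$.

The *null run* is the execution with these types and $\phi=0$. It is independent of $c$. We couple all executions by using the same coins and noise. Let $x^t$ be the point at the $t$-th reading of the null run. Put $m_t=\langle s,x^t\rangle/N$, and let $t_*$ be the first $t$ with $m_t>c$.

**Claim.** *With probability at least $0.6$, the time $t_*$ exists and $m_{t_*}-c\ge1/(40Q)$.*

*Proof.* Consider the instance $\phi=\chi_{s,c}$. In terms of $m=\langle s,x\rangle/N$, its objective is $N[\frac14(m-c)_+^2-\frac m8]$, which is minimized at $m=c+\frac14$. If $|m-c-\frac14|>\frac1{32}$, the error is at least $N/4096$. By Markov's inequality, the output has such an error with probability less than $0.05$.

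If $t_*$ does not exist, this execution equals the null run. The null output is independent of $c$, so it satisfies $|m-c-\frac14|\le\frac1{32}$ with probability at most $\frac14$. Thus $t_*$ exists with probability at least $0.7$.

Finally, $c$ has density $4$ and is independent of the $m_t$. So some $m_t-c$ lies in $(0,1/(40Q))$ with probability at most $0.1$. ∎

For each of (b) and (c), we draw pairs $(s^j,c_j)$ for $j\le M$ and build $\phi$ from them. We then draw an independent uniform index $J\le M$ and set $(s,c)=(s^J,c_J)$. We show that, with probability at least $\frac12$, the function $\phi$ is normalized and a fixed decoder recovers $J$ from the view.

It follows that some fixed choice of the pairs gives a normalized $\phi$ and success probability at least $\frac12$. By (1), the success probability is at most $e^b/M$. Hence $b\ge\ln(M/2)$.

### C.3 Accurate Meters

Let $M=\lfloor N^{1/5}\rfloor$ and $\eta=N^{-1/4}$. Draw the $s^j$ uniformly, and draw $c_j$ uniformly from the $j$-th of $M$ equal subintervals of $[\frac14,\frac12]$, all independently. Then $(s,c)$ has the law used in the claim. Take $\phi=\sum_j\chi_{s^j,c_j}$.

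Let $\bar m_t$ be the conditional mean of $m_t$ in the null run, given the view before the $t$-th reading. This is a fixed function of that view. By Hoeffding's inequality, the Gaussian tail bound and a union bound, the following hold together with probability $1-o(1)$.

1. $|\langle s^j,s^{j'}\rangle|\le\eta N$ for all $j\ne j'$.
2. $|\langle s^j,x^t\rangle|\le\eta N$ for all $j\ne J$ and all $t$. This uses the independence of the null run from these $s^j$.
3. $|m_t-\bar m_t|\le\eta$ for all $t$. This uses the conditional independence of the agents.
4. $|\sigma w_t|\le Q^{-2}$ for all $t$.
5. $c$ is more than $2\eta$ away from the ends of its subinterval. This fails with probability at most $16M\eta$.

By item 1 and Gershgorin's theorem, $\|\sum_js^j(s^j)^{\mathsf T}\|\le(1+M\eta)N\le2N$. So $\phi$ is $1$-smooth. Since $\nabla\phi(0)=0$, it is normalized.

Suppose also that the event of the claim occurs. By item 2, the execution with $\phi$ follows the null run until the reading at time $t_*$, which is
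$$
Y_{t_*}=\tfrac N4(m_{t_*}-c)^2+\sigma w_{t_*}\ge\frac{N/6400-1}{Q^2}.
$$
For large $N$, item 4 shows that this is the first reading above $Q^{-2}$. The decoder thus finds $t_*$ and computes
$$
\hat c=\bar m_{t_*}-2\sqrt{Y_{t_*}/N}.
$$
Items 3 and 4 give $|\hat c-c|\le\eta+2/(Q\sqrt N)\le2\eta$. By item 5, $\hat c$ identifies $J$. The success probability is at least $0.6-o(1)$, which proves (b).

### C.4 Exact Meters

Let $M=\lfloor e^{N/64}\rfloor$, and let the pairs $(s^j,c_j)$ be independent and uniform. Take
$$
\phi=\sum_{j=1}^Ma_j\chi_{s^j,c_j},\qquad a_j=(80Q)^{-2j}.
$$
Since $\sum_ja_j\le1$, this $\phi$ is normalized.

Except with probability $QMe^{-N/32}=o(1)$, we have $\langle s^j,x^t\rangle\le N/4$ for all $j\ne J$ and all $t$. Suppose this event and the event of the claim both occur. Then the first nonzero reading is taken at time $t_*$ and lies in
$$
\frac{Na_J}4\,\big[(40Q)^{-2},\,1\big].
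$$
These intervals are disjoint for different $J$, so that reading identifies $J$. This proves (c). ∎
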